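# Optimal Measurement Rates for Tracking Two-dimensional Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic flow can be tracked only if it is measured again and again, and every measurement has a cost. We determine how many noisy point readings per unit time are needed to track the periodic two-dimensional Navier–Stokes equations when the observer chooses where and when to read. Suppose that the noise is small and that the tracking error may be $\Lambda$ times the noise level. For every steady force, the minimal rate is $(h+o(1))/\log\Lambda$ as $\Lambda\to\infty$, where $h$ is the largest growth rate of finite-dimensional volumes under the dynamics. Over all forces with Grashof number at most $G$, the minimal rate is of order $G^{4/3}/\log\Lambda$ for every $\Lambda\ge G$. Both rates are attained by simulating the next time window and reading the velocity where the simulation is most uncertain. For $\Lambda$ polynomial in $G$, schedules that use neither the force nor the data need a rate of order $G^2$, up to logarithms.

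## 1 Introduction

Forecasts of fluid flows combine a model with local measurements. Instruments such as dropsondes and drones can be sent wherever they are needed, but each reading is expensive. This raises the question of how few readings suffice, and where they should be taken (Lorenz and Emanuel, 1998).

Rigorous results for the two-dimensional Navier–Stokes equations mostly give sufficient conditions on a fixed grid of sensors (Jones and Titi, 1993; Azouani et al., 2014). Simulations indicate that one can do much better. Franz et al. (2022) report large savings from moving sensors and leave the optimization of their motion open. Biswas et al. (2023) suggest that it is optimal to observe where the error dominates, but their theorem covers only a predetermined path. To our knowledge, the minimal rate of readings has not been determined, and no placement rule has been shown to attain it.

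Our approach comes from continuous-time reinforcement learning. To learn an unknown ODE from few samples, Treven et al. (2023) cut time into windows, simulate each window in advance, and measure where the uncertainty on the simulated trajectory is largest. They then bound the accumulated uncertainty by a log-determinant. We apply this idea to an unknown *state*. The new difficulty is that unstable dynamics keep producing uncertainty. We show that the log-determinant grows at most at rate about $2h$, and that each greedy reading lowers it by about $2\log\Lambda$.

**Contributions** We propose a greedy ellipsoidal observer, GEO, and prove a general bound on its measurement rate (Proposition 1). We also prove a lower bound for every deterministic observer (Proposition 2). Together they give the optimal rate for each force, with the exact constant (Theorem 4), and the optimal dependence on the Grashof number (Theorem 5). Finally, we show that fixed schedules cannot attain this dependence (Theorem 6).

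## 2 Problem setting

We work with mean-zero, divergence-free fields on $(\mathbb R/2\pi\mathbb Z)^2$, in units where the viscosity is one. Let $A=-\Delta$, and let $B(a,b)$ be the Leray projection of $a\cdot\nabla b$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|z\|_p=\|A^{p/2}z\|$ for the norm of $H^p$. Inner products $\langle\cdot,\cdot\rangle$, singular values and volumes refer to $V=H^1$.

The flow solves
$$\partial_tu+Au+B(u,u)=f+e. \tag{1}$$
The steady force $f$ is known. The initial state and the model error $e(t)$ are unknown. A *reading* at $(t,x,j)$, with $t>0$ and $j\in\{1,2\}$, returns the number $u_j(t,x)+\epsilon$.

**Definition 1** (Observer). An observer is a deterministic rule that chooses readings in chronological order, each as a function of the earlier outcomes, with finitely many in any bounded time interval. At time $t$ it outputs an estimate $\hat u(t)$ based on the readings taken up to $t$.

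**Performance measure** Let $\sigma$ be the noise level. An observer has *gain* $\Lambda$ if there is a time $T_0$ such that
$$\|u(t)-\hat u(t)\|\le\Lambda\sigma\qquad\text{for all }t\ge T_0$$
and all flows and errors that are admissible in the sense of Assumption 1. Its *rate* is $\limsup_{T\to\infty}N(T)/T$, where $N(T)$ is the worst-case number of readings up to time $T$. We write $R(f,\Lambda,\sigma)$ for the infimum of the rate over all observers with gain $\Lambda$.

### 2.1 Assumptions

The letters $c$ and $C$ denote positive absolute constants, and $G_0$ is a sufficiently large absolute constant.

**Assumption 1** (Admissibility). We have $\|f\|\le G$, $\|u(0)\|_1\le2G$, $\|e(t)\|_1\le\sigma$ for all $t$, and $|\epsilon|\le\sigma$ for every reading.

Thus $G$ bounds the Grashof number. Every solution eventually enters the ball in which $u(0)$ is assumed to lie.

**Assumption 2** (Small noise). We have $G_0\le G\le\Lambda$ and $0<\sigma\le\Lambda^{-12}$.

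Both assumptions hold throughout. We have not optimized the exponent 12.

## 3 Greedy Ellipsoidal Observer

Let $\varphi_t$ be the solution map of (1) with $e=0$. Let $D\varphi_t(v)$ be the solution operator of the equation linearized along the trajectory of $v$.

> **GEO: Greedy Ellipsoidal Observer**
>
> **Init:** Window length $\tau$, inflation $\eta=\min\{\tau,1\}$, regularizer $\rho$, threshold $\theta$. Obtain an estimate $v_0$ at time $t_0$ from one finite batch of readings (Lemma 9). Set $S_0=I$ and $t_n=t_0+n\tau$.
>
> **For** $n=0,1,\dots$
>
> 1. *Simulate.* Output $\hat u(t)=\varphi_{t-t_n}(v_n)$ on $[t_n,t_{n+1})$. Put $\bar v=\varphi_\tau(v_n)$ and $M_n=D\varphi_\tau(v_n)$. Define $\ell_{x,j}\in V$ by $\langle\ell_{x,j},z\rangle=(M_nz)_j(x)$. Set $\mu=0$ and $S=S_n$.
> 2. *Measure.* While $\max_{x,j}\langle\ell_{x,j},S\ell_{x,j}\rangle>\theta^2$, take a reading $y$ at time $t_{n+1}$ at a maximizer $(x,j)$. With $\ell=\ell_{x,j}$, update
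> $$\mu\leftarrow\mu+\frac{y-\bar v_j(x)-\langle\ell,\mu\rangle}{\rho+\langle\ell,S\ell\rangle}S\ell,\qquad S\leftarrow S-\frac{S\ell\otimes S\ell}{\rho+\langle\ell,S\ell\rangle}.$$
> 3. *Resynchronize.* Call the results $\mu_n$ and $S_n^+$. Set
> $$v_{n+1}=\bar v+M_n\mu_n,\qquad S_{n+1}=\max\{I,\;e^{2\eta}M_nS_n^+M_n^*\}.$$

**Measurement selection** The operator $S_n$ describes an ellipsoid that contains the current error. The quantity $\langle\ell_{x,j},S\ell_{x,j}\rangle$ is the simulated uncertainty of one velocity component at the end of the window. No reading is taken if it is small everywhere.

The maximum in step 3 raises all spectral values below one to one. Since $M_n$ is compact, $S_n-I$ always has finite rank.

**Model complexity** Let $\omega_m(M)$ be the product of the $m$ largest singular values of $M$, with $\omega_0=1$. We measure the instability of the dynamics by
$$\mathcal I_T(f)=\sup_{\|v\|_1\le3G}\ \sup_{m\ge0}\ \log\omega_m(D\varphi_T(v)),\qquad h(f)=\lim_{T\to\infty}\frac{\mathcal I_T(f)}T. \tag{2}$$
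The limit exists because $\mathcal I_T$ is subadditive (Facts 10 and 13) and locally bounded (Lemma 8). It is the worst-case version of the sum of the positive Lyapunov exponents.

Our upper bound uses the following properties of a window.

**Definition 2** (Regular window length). Let $\tau\ge G^{-3}$ and $\eta=\min\{\tau,1\}$. A window $[t,t+\tau]$, with an admissible flow $u$ and a starting estimate $v$, is *synchronized* if $\|u(t)-v\|_1^2\le\eta\sigma$. For such a window put
$$M=D\varphi_\tau(v),\qquad w(s)=u(s)-\varphi_{s-t}(v),\qquad r=w(t+\tau)-Mw(t).$$
The length $\tau$ is *$(K,D,\Gamma)$-regular*, with $K,D,\Gamma\ge1$, if every synchronized window satisfies
$$\|Mz\|_\infty\le K\|z\|_1,\qquad\|Mz\|_1\le K^2\|z\|, \tag{3}$$
$$\|r\|_\infty\le D\sigma,\qquad\|r\|_1\le D\eta\sigma,\qquad\sup_s\|w(s)\|\le D(\|w(t)\|+\sigma), \tag{4}$$
and any $q$ consecutive synchronized windows of one flow satisfy
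$$\sum_{i=1}^qg(M_i)\le\Gamma(1+\eta q),\qquad\text{where }g(M)=\sup_{m\ge0}\big(2\log\omega_m(M)+3\eta m\big). \tag{5}$$

**Proposition 1.** *There is an absolute constant $C_*\ge1$ with the following property. Let $\tau$ be $(K,D,\Gamma)$-regular, and put $\rho=\max\{K^2,\Gamma\}$ and $\theta=\Lambda/(C_*D^2)$. If $\theta^2\ge\rho\Lambda^{1/3}$, then GEO has gain $\Lambda$ and rate at most*
$$\frac{\eta\,\Gamma}{\tau\,(\log(\theta^2/\rho)-1)}.$$

Conversely, no observer can learn much more than $\log\Lambda$ nats from one reading.

**Proposition 2.** *For every force, $R(f,\Lambda,\sigma)\ge h(f)/\log(G^5\Lambda)$.*

All proofs are in Appendix A.

### 3.1 Window lengths

Short windows keep all constants polynomial in $G$. Long windows have large constants, but they capture the true growth rate of volumes.

**Lemma 3.**

*(a) The length $\tau_0=G^{-3}$ is regular with $K=CG^{3/4}$, $D=C$ and $\Gamma=CG^{4/3}$.*

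*(b) Every $\tau\ge1$ is regular with $\Gamma=2\mathcal I_\tau(f)+CG^{2/3}$, and with $K$ and $D$ depending only on $G$ and $\tau$.*

### 3.2 Optimal measurement rates

Long windows give our main result.

**Theorem 4.** *Fix $G$ and $f$. Then, uniformly in $\sigma\le\Lambda^{-12}$,*
$$\lim_{\Lambda\to\infty}R(f,\Lambda,\sigma)\log\Lambda=h(f).$$
*For every $\delta>0$, GEO with a suitable fixed window length has gain $\Lambda$ and rate at most $(h(f)+\delta)/\log\Lambda$ for all large $\Lambda$.*

Short windows give a bound that holds as soon as $\Lambda\ge G$.

**Theorem 5.** *For all $G,\Lambda,\sigma$ as in Assumption 2,*
$$c\,\frac{G^{4/3}}{\log\Lambda}\ \le\ \sup_{\|f\|\le G}R(f,\Lambda,\sigma)\ \le\ C\,\frac{G^{4/3}}{\log\Lambda},$$
*and GEO attains the upper bound.*

A *fixed schedule* is a sequence of readings $(t,x,j)$ that depends only on $G$, $\Lambda$ and $\sigma$. Examples are grids read at equidistant times and sensors that follow predetermined paths.

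**Theorem 6.** *Let $\log\Lambda\le G^{1/4}$. Suppose that, for every $\|f\|\le G$, some estimator achieves gain $\Lambda$ from a given fixed schedule. Then the schedule has rate at least $cG^2/\log^5\Lambda$.*

**Summary** The dynamics create uncertainty at rate $h(f)$, and a point reading can remove about $\log\Lambda$ of it. Reading at the most uncertain simulated point achieves this. For $\Lambda$ polynomial in $G$, it improves on every fixed schedule by a factor of at least order $G^{2/3}/\log^4G$.

## 4 Related work

**Data assimilation** Foias and Temam (1984) showed that finitely many nodes determine the long-time behavior of a flow. Jones and Titi (1993) reduced their number to $O(G)$, and Azouani et al. (2014) built an observer from a comparable grid. These results use data at all times. Foias et al. (2016) and Celik et al. (2019) treat data at discrete times and give sufficient conditions on the resolution and the time step. Friz and Robinson (2001) show that, for analytic forces, generic nodes in number proportional to the attractor dimension distinguish the points of the attractor. Their data are exact. We count noisy readings in both space and time, and obtain matching upper and lower bounds.

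**Adaptive observations** Measuring where the forecast is most uncertain is an established heuristic in meteorology (Lorenz and Emanuel, 1998). Law et al. (2016) study adaptive observation operators numerically for the Lorenz 96 model. Biswas et al. (2023) prove synchronization with a moving observation window whose cycle time is exponentially small in $G^2$, and they test an informed scheme numerically. Our theorems prove the optimality of an informed scheme, although not of their particular one.

The window-by-window selection rule is adapted from Treven et al. (2023), whose log-determinant argument builds on Srinivas et al. (2010). Ellipsoidal estimation under bounded errors goes back to Schweppe (1968).

**Entropy and data rates** For finite-dimensional systems, entropy characterizes the bit rate needed for state estimation (Savkin, 2006; Liberzon and Mitra, 2018). The closest result to Theorem 4 is that of Matveev and Pogromsky (2019), whose restoration entropy is expressed by the analogue of (2). In these works an encoder sees the entire state and chooses which bits to send. Our state is infinite-dimensional, there is no encoder, and only noisy point values are available.

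We bound volumes by the trace method of Constantin et al. (1988). Their estimate contains a logarithm, which we avoid by summing in Fourier variables. Counting the unstable modes of a rescaled Kolmogorov flow is an idea of Liu (1993).

## 5 Conclusion

We determined the minimal rate of point readings for tracking a two-dimensional periodic flow, and showed that a greedy rule attains it.

The results concern information rather than computation. GEO solves the model and its linearization exactly, moving a sensor is free, and we report no simulations. Theorem 6 does not cover schedules tailored to the force. The optimal rate for gains below $G$, for large noise, and for sensors of bounded speed remains open.

## A Theory

Appendix A.1 proves Lemma 3. Appendices A.2 and A.3 prove Propositions 1 and 2 and Theorem 4. Appendices A.4 and A.5 prove Theorems 5 and 6. Standard facts are collected in Appendix A.6.

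### A.1 Bounding Errors and Volumes on a Window

**Lemma 7.** *Let $\|a(t)\|_1,\|b(t)\|_1\le3G$ on $[0,\tau_0]$, where $\tau_0=G^{-3}$, and let*
$$\partial_tz+Az+B(a,z)+B(z,b)=F.$$
*The following hold for $t\le\tau_0$.*

*(a) If $F=0$ and $p\in\{0,\frac12,1\}$, then $\|z(t)\|_p+t^{1/4}\|z(t)\|_{p+1/2}\le C\|z(0)\|_p$.*

*(b) If $z(0)=0$, then $\|z(t)\|_{3/2}\le C\sup\|F\|_{-1/4}$ and $\|z(t)\|_1\le C\tau_0\sup\|F\|_1$.*

*Proof.* Let $X_p=\sup_t\|z(t)\|_p$. By Fact 11, the bilinear terms are bounded in $H^{p-5/4}$ by $CGX_p$. In Duhamel's formula they therefore contribute at most $CGt^{3/8}X_p$ to $\|z(t)\|_p$, and at most $CGt^{1/8}X_p$ to $\|z(t)\|_{p+1/2}$. Since $G\tau_0^{3/8}=G^{-1/8}$ is small, the Duhamel map is a contraction, and (a) follows.

For (b), take $p=1$. The forcing contributes at most
$$\min\{C\tau_0^{3/8}\sup\|F\|_{-1/4},\ \tau_0\sup\|F\|_1\}$$
to $\|z(t)\|_1$, so $X_1$ is at most twice this number. Hence
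$$\|z(t)\|_{3/2}\le C\tau_0^{1/8}\big(GX_1+\sup\|F\|_{-1/4}\big)\le C\sup\|F\|_{-1/4}.\qquad\square$$

Applying (a) on one, two or three subintervals gives, for $F=0$,
$$\|z(\tau_0)\|_{3/2}\le CG^{3/4}\|z(0)\|_1,\qquad\|z(\tau_0)\|_1\le CG^{3/2}\|z(0)\|,\qquad\|z(\tau_0)\|_{3/2}\le CG^{9/4}\|z(0)\|. \tag{6}$$

**Lemma 8.** *For all $v\in V$, $T>0$ and $m\ge0$,*
$$\log\omega_m(D\varphi_T(v))\le-cm^2T+C\int_0^T\|\varphi_t(v)\|_2^{4/3}\,dt.$$

*Proof.* Let $\Omega=\operatorname{curl}\varphi_t(v)$. The vorticity $\zeta$ of a linearized solution $z$ satisfies
$$\partial_t\zeta=\Delta\zeta-\varphi_t(v)\cdot\nabla\zeta-z\cdot\nabla\Omega.$$
By Liouville's formula (Temam, 1997, Chapter V), the logarithmic derivative of an $m$-dimensional volume is
$$-E-\sum_{j=1}^m\int(z_j\cdot\nabla\Omega)\,\zeta_j\,dx,\qquad E=\sum_{j=1}^m\|\nabla\zeta_j\|^2.$$
Here $z_1,\dots,z_m$ is an orthonormal basis in $V$ of the evolving subspace, so the $\zeta_j=\operatorname{curl}z_j$ are orthonormal in $L^2$.

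Let $\hat\zeta_j(k)$ be their coefficients in the orthonormal Fourier basis, and put $n_k=\sum_j|\hat\zeta_j(k)|^2$. Bessel's inequality gives $n_k\le1$. Since $\sum_kn_k=m$, we have $E=\sum_k|k|^2n_k\ge cm^2$. Also $E\ge1$ when $m\ge1$.

By the Biot–Savart law, $z_j=\sum_k\hat\zeta_j(k)b_k$ with $|b_k(x)|=(2\pi|k|)^{-1}$. Orthonormality gives $\|\sum_j\hat\zeta_j(k)\zeta_j\|=\sqrt{n_k}$. Summing over $j$ first, we obtain
$$\Big|\sum_j\int(z_j\cdot\nabla\Omega)\,\zeta_j\,dx\Big|\le\|\nabla\Omega\|\sum_{k\ne0}\frac{\sqrt{n_k}}{|k|}.$$
The terms with $|k|\le E^{1/4}$ sum to at most $CE^{1/4}$. By Cauchy–Schwarz, the others sum to at most
$$E^{1/2}\Big(\sum_{|k|>E^{1/4}}|k|^{-4}\Big)^{1/2}\le CE^{1/4}.$$
By Young's inequality, the logarithmic derivative is at most $-E/2+C\|\nabla\Omega\|^{4/3}$. Since $\|\nabla\Omega\|=\|\varphi_t(v)\|_2$, integration gives the claim. $\square$

For $\|v\|_1\le3G$ and $T\ge1$, Fact 10 gives $\int_0^T\|\varphi_t(v)\|_2^2\,dt\le10G^2T$. By Hölder's inequality, $\log\omega_m(D\varphi_T(v))\le T(CG^{4/3}-cm^2)$. Hence there is $m_0\le CG^{2/3}$ such that
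$$2\log\omega_m(D\varphi_T(v))+3m<0\qquad\text{for all }m>m_0. \tag{7}$$

*Proof of Lemma 3.* Consider a synchronized window and write $\hat v(s)=\varphi_{s-t}(v)$. Both $u$ and $\hat v$ are bounded by $3G$ in $V$. The error solves
$$\partial_sw+Aw+B(u,w)+B(w,\hat v)=e.$$
Let $r(s)$ be $w(s)$ minus the linearized solution that starts from $w(t)$. Then $r(t)=0$ and
$$\partial_sr+Ar+B(\hat v,r)+B(r,\hat v)=e-B(w,w).$$

(a) Property (3) follows from (6) and $H^{3/2}\subset L^\infty$. Lemma 7 gives $\sup_s\|w(s)\|_p\le C(\|w(t)\|_p+\sigma)$ for $p=0,1$. Since $\sigma\le\eta$, it follows that $\|w\|_1^2\le C\eta\sigma$, and so $\|B(w,w)\|_{-1/4}\le C\eta\sigma$. Applying Lemma 7(b) separately to $e$ and to $B(w,w)$ proves (4).

By Lemma 8, $g(M)\le C\tau_0+C\int\|\hat v\|_2^{4/3}$, where the integral is over the window. By Fact 10,
$$\int\|\hat v\|_2^2\le\|\hat v(t)\|_1^2-\|\hat v(t+\tau_0)\|_1^2+G^2\tau_0.$$
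Replacing $\hat v$ by $u$ on the right costs at most $CG\sqrt{\tau_0\sigma}\le CG\tau_0$, and the resulting terms telescope. Over $q$ consecutive windows, the total integral of $\|\hat v\|_2^2$ is therefore at most $CG^2(1+q\tau_0)$. Hölder's inequality gives (5).

(b) Now $\eta=1$. Cut the window into pieces of length between $\tau_0/2$ and $\tau_0$. Iterating Lemma 7 gives (3) and (4) as above, with constants that depend on $G$ and $\tau$. By (7), $g(M)\le2\mathcal I_\tau(f)+3m_0$, which gives (5). $\square$

**Lemma 9** (Initialization). *A fixed finite set of readings at time $\tau_0$ yields an estimate $v_0$ with $\|u(t_0)-v_0\|_1\le CG^{3/2}\sigma$ at time $t_0=2\tau_0$.*

*Proof.* Apply Lemma 7 with $z=a=u$, $b=0$ and $F=f+e$. It shows that all admissible states $u(\tau_0)$ lie in a bounded subset of $H^{3/2}$, so they are equicontinuous.

Read both components on a grid so fine that each such state differs by at most $\sigma$ between any point and the nearest node. Choose any admissible flow $\tilde u$ that matches all readings to within $\sigma$. Then $\|u(\tau_0)-\tilde u(\tau_0)\|\le C\sigma$. Put $v_0=\varphi_{\tau_0}(\tilde u(\tau_0))$, and apply (6) and Lemma 7(b) to the error equation. $\square$

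### A.2 Bounding the Rate of GEO

For a positive definite $S$ with $S-I$ of finite rank, let $\Phi(S)$ be the sum of $\log\lambda$ over its eigenvalues $\lambda>1$, counted with multiplicity. We write $\|z\|_{S^{-1}}^2=\langle z,S^{-1}z\rangle$.

*Proof of Proposition 1.* Let $k_n$ be the number of readings in window $n$, and put
$$w_n=u(t_n)-v_n,\qquad Q_n=\|w_n\|_{S_n^{-1}}^2,\qquad\Phi_n=\Phi(S_n),\qquad\beta=\log(\theta^2/\rho)-1.$$
The hypothesis on $\theta$ gives $\theta\ge1$, $K^2\le\Lambda^{5/3}$ and $\beta\ge\frac14\log\Lambda$. No constant $C$ below depends on $C_*$.

We show by induction that all windows are synchronized. Window 0 is synchronized by Lemma 9. Suppose that windows $0,\dots,n$ are synchronized. The following four steps then apply to each of them.

*Step 1: Each reading lowers the potential.* The maximum in the algorithm is attained, because $M_n$ maps $V$ boundedly into Hölder continuous fields. Let $S$ be the operator after $k$ readings with vectors $\ell_1,\dots,\ell_k$. By Fact 12 and $S_n\ge I$,
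$$\log\det S\le\Phi_n-k\log(\theta^2/\rho),\qquad S^{-1}\le I+\rho^{-1}\sum_{i=1}^k\ell_i\otimes\ell_i.$$
By (3), $\|\ell_i\|_1^2\le K^2\le\rho$. The min–max principle and $\log(1+x)\le x$ then give $\Phi(S^{-1})\le k$. Hence
$$\Phi(S)=\log\det S+\Phi(S^{-1})\le\Phi_n-k\beta.$$
Since $\Phi\ge0$, the loop terminates, and
$$\Phi(S_n^+)\le\Phi_n-\beta k_n. \tag{8}$$

*Step 2: The ellipsoid stays bounded.* Let $J:V\to L^2$ be the inclusion, which has norm one. When the loop stops, each component of $M_n(S_n^+)^{1/2}z$ is bounded pointwise by $\theta\|z\|_1$. Since $S_{n+1}\le I+e^2M_nS_n^+M_n^*$, it follows that
$$\|JS_{n+1}J^*\|_{\rm op}\le C\theta^2. \tag{9}$$
The same bound holds for $S_n$, by the previous window or because $S_0=I$. It therefore holds for $S_n^+\le S_n$. The second inequality in (3) now gives $\|M_n(S_n^+)^{1/2}\|_{\rm op}\le CK^2\theta$. Thus
$$\|S_{n+1}\|_{\rm op}\le CK^4\theta^2\le\Lambda^6. \tag{10}$$

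*Step 3: Counting the readings.* Let $m$ be the rank of $S_{n+1}-I$. By Fact 13,
$$\Phi_{n+1}=2\eta m+2\log\omega_m\big(M_n(S_n^+)^{1/2}\big)\le\Phi(S_n^+)+g(M_n)-\eta m.$$
By (10), $\Phi_{n+1}\le6m\log\Lambda$. Together with (8), this gives
$$\Big(1+\frac{\eta}{6\log\Lambda}\Big)\Phi_{n+1}+\beta k_n\le\Phi_n+g(M_n). \tag{11}$$

Call $\lceil1/\eta\rceil$ consecutive windows a *block*. The numbers $g(M_i)$ are nonnegative, and by (5) their sum over a block is at most $3\Gamma$. Over one block, (11) discounts the potential by a factor of at least $1+1/(6\log\Lambda)$. Since $\Phi_0=0$, a geometric series gives $\Phi_i\le C\Gamma\log\Lambda$ for $i\le n+1$.

Summing (11) over a block, or over part of one, shows that it contains at most $(C\Gamma\log\Lambda+3\Gamma)/\beta\le C\Gamma$ readings. Summing (11) from the start bounds the total. We obtain
$$\sum_{i\le n}e^{-\eta(n-i)}k_i\le C\Gamma\le C\rho,\qquad\sum_{i\le n}k_i\le\frac{\Gamma(1+\eta(n+1))}{\beta}. \tag{12}$$

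*Step 4: The error stays in the ellipsoid.* Let $r_n$ be the remainder of Definition 2. By (4), every reading satisfies
$$|y-\bar v_j(x)-\langle\ell,w_n\rangle|=|(r_n)_j(x)+\epsilon|\le2D\sigma.$$
Fact 12 therefore gives
$$\|w_n-\mu_n\|^2_{(S_n^+)^{-1}}\le Q_n+4D^2\sigma^2k_n/\rho.$$

Next, $w_{n+1}=M_n(w_n-\mu_n)+r_n$. From $S_{n+1}\ge e^{2\eta}M_nS_n^+M_n^*$ and $S_{n+1}\ge I$, we get
$$\|M_nz\|_{S_{n+1}^{-1}}\le e^{-\eta}\|z\|_{(S_n^+)^{-1}},\qquad\|r_n\|_{S_{n+1}^{-1}}\le D\eta\sigma.$$
Using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, we find
$$Q_{n+1}\le e^{-\eta}\big(Q_n+4D^2\sigma^2k_n/\rho\big)+2\eta D^2\sigma^2.$$
By (12) and Lemma 9,
$$Q_{n+1}\le C\sigma^2\big(D^2+G^3e^{-\eta(n+1)}\big). \tag{13}$$
Combining (10) and (13), and using $\theta D\le\Lambda$ and $\eta\ge\Lambda^{-3}$,
$$\|w_{n+1}\|_1^2\le CK^4\theta^2(D^2+G^3)\sigma^2\le C\Lambda^{25/3}\sigma^2\le\Lambda^9\sigma^2\le\eta\sigma.$$
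This closes the induction.

Finally, let $\eta n\ge3\log G$. Then (9) and (13) give $\|w_n\|\le C\theta D\sigma$. By (4), the error throughout window $n$ is at most $CD^2\theta\sigma$. This is at most $\Lambda\sigma$ if $C_*$ is large enough. The second bound in (12) gives the rate. $\square$

### A.3 Bounding the Rate of Any Observer

The idea is to follow the set of perturbations that the readings have not excluded. The dynamics expand its volume, and each reading can shrink the volume only by a bounded factor.

*Proof of Proposition 2.* Fix an observer with gain $\Lambda$ from time $T_0\ge0$ on, and let $T>T_0$. By (2) and (7), we can choose:

- a solution $v$ of the model on $[-1,\infty)$ with $\|v(-1)\|_1\le3G$, whose linearized solution operator from time $-1$ to time $t$ we call $Z_t$;
- a subspace $E\subset V$ of dimension $m\le m_0$ on which $Z_T$ multiplies volumes by at least $\exp(\mathcal I_{T+1}(f)-1)$.

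By Fact 10, $\|v(0)\|_1^2\le(1+8\exp(-1))G^2$, so $\|v(0)\|_1\le1.99G$. Thus $v$ is admissible.

*Step 1: Smoothing.* We claim that, for $t\ge0$,
$$\|Z_tz\|_2\le G^4Y,\qquad\text{where }Y=\sup_{-1\le s\le t}\|Z_sz\|. \tag{14}$$
On $[t-\tau_0,t]$, Lemma 7 and (6) give $\|v\|_{3/2}\le CG^{7/4}$ and $\|Z_sz\|_{3/2}\le CG^{9/4}Y$. Since $H^{3/2}$ is an algebra, the bilinear terms are bounded in $H^{1/2}$ by $CG^4Y$. Duhamel's formula gives
$$\|Z_tz\|_2\le C\big(\tau_0^{-1/4}G^{9/4}+\tau_0^{1/4}G^4\big)Y\le G^4Y.$$

*Step 2: Undetected perturbations are small.* Run the observer on $u=v$ with exact readings. Let $(t_i,x_i,j_i)$, $1\le i\le N$, be its readings up to time $T$, and put $t_{N+1}=T$. Define $\ell_i(z)=(Z_{t_i}z)_{j_i}(x_i)$.

By Lemma 7 there is $r_0\in(0,1)$, depending only on $G$, $\sigma$ and $T_0$, such that $\|Z_tz\|_1\le\sigma$ whenever $\|z\|_1\le r_0$ and $t\le T_0$. For $0\le i\le N$ set
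$$P_i=\{z\in E:\ \|z\|_1\le r_0,\ |\ell_1(z)|\le\sigma,\dots,|\ell_i(z)|\le\sigma\}.$$
We claim that
$$\|Z_tz\|\le2\Lambda\sigma\qquad\text{for }z\in P_i\text{ and }t\le t_{i+1}. \tag{15}$$

Suppose not. By continuity, there is $t\in(T_0,t_{i+1})$ with $\|Z_tz\|>2\Lambda\sigma$ and $\sup_{s\le t}\|Z_sz\|\le3\Lambda\sigma$. On $[0,t]$, the field $u(s)=v(s)+Z_sz$ solves (1) with $e=B(Z_sz,Z_sz)$. By (14),
$$\|e\|_1\le C\|Z_sz\|_2^2\le CG^8\Lambda^2\sigma^2\le\sigma.$$
Continued with $e=0$ after time $t$, this flow is admissible.

All readings of $v$ up to time $t$ are among the first $i$. Admissible sensor errors therefore make the data from $u$ identical to the data from $v$. The observer returns the same estimate at time $t$ for two flows that are more than $2\Lambda\sigma$ apart. This contradicts its gain and proves (15).

*Step 3: Comparing volumes.* By (14) and (15), $|\ell_{i+1}|\le G^5\Lambda\sigma$ on $P_i$. Fact 14 gives
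$$\operatorname{vol}P_N\ge(G^5\Lambda)^{-N}\operatorname{vol}P_0.$$
The same two bounds show that $Z_TP_N$ lies in the unit ball of $V$. Hence
$$\exp(\mathcal I_{T+1}(f)-1)\,(G^5\Lambda)^{-N}r_0^m\le1.$$
This also holds when $m=0$, by the choice of $E$. It follows that
$$N(T)\log(G^5\Lambda)\ge\mathcal I_{T+1}(f)-1+m_0\log r_0.$$
Divide by $T$ and let $T\to\infty$. $\square$

*Proof of Theorem 4.* Proposition 2 gives the lower bound. For the upper bound, fix $\tau\ge1$ and use Lemma 3(b). The constants $K$, $D$ and $\Gamma$ do not depend on $\Lambda$ or $\sigma$. Proposition 1 therefore applies for large $\Lambda$, with $\log(\theta^2/\rho)=2\log\Lambda-O(1)$. The rate of GEO multiplied by $\log\Lambda$ is at most
$$\frac{\mathcal I_\tau(f)+CG^{2/3}}{\tau}+o(1).$$
The fraction tends to $h(f)$ as $\tau\to\infty$. $\square$

### A.4 Bounding the Complexity of Kolmogorov Flows

Let $U=(a\sin x_2,0)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. A perturbation $\nabla^\perp\Psi$ solves the equation linearized at $U$ if
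$$\partial_t\Delta\Psi=\Delta^2\Psi-a\sin x_2\,\partial_1(\Delta\Psi+\Psi). \tag{16}$$
On vorticities $e^{i\kappa\cdot x}\zeta(x_2)$, with $\zeta$ being $2\pi$-periodic, the generator acts as
$$\mathcal L_\kappa=\Delta_\kappa-ia\kappa_1\sin x_2\,(1+\Delta_\kappa^{-1}),\qquad\Delta_\kappa=(\partial_2+i\kappa_2)^2-\kappa_1^2.$$

Put $\kappa_*=(\frac12,0)$. By Fact 15, we can fix $a$ so that $\mathcal L_{\kappa_*}$ has an eigenvalue with real part $2\gamma>0$ and a smooth eigenfunction $\zeta_*$. Choose a small circle $\mathcal C\subset\{\operatorname{Re}\lambda>\gamma\}$ that surrounds this eigenvalue and avoids the spectrum.

For complex $\kappa$ near $\kappa_*$, the operators $\mathcal L_\kappa:H^{p+2}\to H^p$ depend holomorphically on $\kappa$ and have compact resolvent. So there is $\varepsilon\in(0,\frac18)$ such that $(\lambda-\mathcal L_\kappa)^{-1}$ is holomorphic in $\kappa$ and uniformly bounded on $H^6$, for $\lambda\in\mathcal C$ and $|\kappa-\kappa_*|_\infty\le2\varepsilon$. The Riesz projection has constant rank there. Hence each such $\mathcal L_\kappa$ has an eigenvalue inside $\mathcal C$.

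*Proof of Theorem 5.* For the upper bound, use Lemma 3(a). Then $\rho\le C\Lambda^{3/2}$ and $\theta\ge c\Lambda$, so $\theta^2\ge\rho\Lambda^{1/3}$. Since $\eta=\tau$, Proposition 1 gives a rate of at most $4\Gamma/\log\Lambda\le CG^{4/3}/\log\Lambda$.

For the lower bound, let $s$ be a positive integer. The field $U_s(x)=sU(sx)$ is a steady solution for $f=s^2U_s$, and $\|f\|=\sqrt2\pi as^3$. Take the largest $s$ with $\|f\|\le G$. Then $s\ge cG^{1/3}$ and $\|U_s\|_1\le G$.

At least $cs^2$ points $\kappa\in(\mathbb Z/s)^2$ satisfy $|\kappa-\kappa_*|_\infty\le\varepsilon$. By scaling, each gives a periodic eigenfunction of the linearization at $U_s$, with vorticity $e^{is\kappa\cdot x}\zeta_\kappa(sx_2)$ and an eigenvalue of real part at least $\gamma s^2$. These eigenfunctions have disjoint Fourier supports.

On their span, the determinant of $D\varphi_T(U_s)$ has modulus at least $\exp(cs^4T)$. Complexification does not change singular values, so $h(f)\ge cs^4\ge cG^{4/3}$. Proposition 2 and $\log(G^5\Lambda)\le6\log\Lambda$ complete the proof. $\square$

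### A.5 Bounding the Rate of Fixed Schedules

We hide a growing wave packet in a region of space-time that the schedule misses.

*Proof of Theorem 6.* Put $L=\lceil4\log\Lambda\rceil$.

*Step 1: A wave packet.* Let $p_1$ be the $(L+2)$-fold convolution of the uniform density on $[-\varepsilon/(L+2),\varepsilon/(L+2)]$. It is supported in $[-\varepsilon,\varepsilon]$ and satisfies $\|p_1^{(k)}\|_{L^1}\le((L+2)/\varepsilon)^k$ for $k\le L$. For $t\le0$ and $x\in\mathbb R^2$ define
$$\psi_\kappa(t)=\frac1{2\pi i}\oint_{\mathcal C}e^{\lambda t}\Delta_\kappa^{-1}(\lambda-\mathcal L_\kappa)^{-1}\zeta_*\,d\lambda,$$
$$\Psi(t,x)=\operatorname{Re}\int p_1(\kappa_1-\tfrac12)\,p_1(\kappa_2)\,e^{i\kappa\cdot x}\psi_\kappa(t,x_2)\,d\kappa.$$
Then $\Psi$ solves (16).

As $\varepsilon\to0$, the function $\Psi(0,\cdot)$ converges in $C^1([0,2\pi]^2)$, uniformly in $L$, to the nonconstant function $\operatorname{Re}(e^{ix_1/2}\Delta_{\kappa_*}^{-1}\zeta_*)$. We fix $\varepsilon$ so small that $\nabla\Psi(0,\cdot)$ has $L^2$ norm at least $c$ on this square.

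By Cauchy's estimates, taking $k\le L$ derivatives of $\psi_\kappa$ in $\kappa$ costs a factor of at most $(CL)^k$. Integrate by parts $L$ times in the variable $\kappa_j$ for which $|x_j|$ is largest. This shows that $\Psi$, $\partial_t\Psi$ and their space derivatives up to order four are bounded by
$$Ce^{\gamma t}\min\{1,(CL/|x|)^L\}. \tag{17}$$
Choose $\varrho=C_1L$, with $C_1$ a large absolute constant, so that (17) is at most $Ce^{-L}$ for $|x|\ge\varrho$.

*Step 2: Localization.* Let $\chi$ be a fixed smooth cutoff, dilated to equal one on $|x|\le\varrho$ and zero on $|x|\ge2\varrho$. Put
$$W=\nabla^\perp(\chi\Psi),\qquad\tilde U=\nabla^\perp\big(\chi(x/2)\,a\cos x_2\big).$$
On the support of $W$ we have $\tilde U=U$. So $W$ solves the vorticity equation linearized at $\tilde U$, up to a residual that is bounded by $Ce^{-L}$ and supported in $|x|\le2\varrho$.

Let $s^2=c_1G/L$, with $c_1$ a small absolute constant, and let $\alpha=\Lambda^2\sigma$. For a center $x_*$ and a time $T$, define
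$$v(x)=s\tilde U(s(x-x_*)),\qquad w(t,x)=\alpha W\big(s^2(t-T),s(x-x_*)\big)\quad(t\le T).$$
Both fields are supported in a disc of radius $4\varrho/s\le CL^{3/2}G^{-1/2}<\pi$. They therefore define mean-zero, divergence-free fields on the torus.

The field $v$ is steady for the force $f=Av+B(v,v)$, and $\|f\|\le Cs^2\varrho\le G$. The energy identity gives $\|v\|_1\le G$. Moreover, $\|w(0)\|_1\le C\alpha\varrho\le1$. On $[0,T]$, the field $v+w$ solves (1) with
$$\|e\|_1=\|\operatorname{curl}e\|\le C\alpha s^2\varrho\exp(-L)+C\alpha^2s\varrho\le CG\Lambda^{-2}\sigma+CG\Lambda^4\sigma^2\le\sigma.$$
Thus $v$ and $v+w$, continued with $e=0$ after time $T$, are both admissible for $f$.

*Step 3: Counting.* The two flows separate by time $T$, since $\|w(T)\|\ge c\alpha/s>2\Lambda\sigma$. On the other hand, (17) shows that $|w(t,x)|\le\sigma$ at all points with $t\le T$ outside the cylinder
$$\{|x-x_*|\le2\varrho/s\}\times[T-L/(\gamma s^2),\,T].$$
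If the schedule has no reading in this cylinder, the two flows can produce identical data up to time $T$. Hence the cylinder contains a reading whenever $T$ exceeds the time $T_0$ of the estimator for $f$.

Fix $c(s/\varrho)^2$ centers with disjoint discs. Each defines one force, which does not depend on $T$, so a single $T_0$ serves all of them. Stacking disjoint cylinders in time shows that the rate is at least
$$c\,\frac{s^2}{\varrho^2}\cdot\frac{s^2}{L}\ge\frac{cG^2}{L^5}.\qquad\square$$

### A.6 Useful Facts and Inequalities

**Fact 10** (Enstrophy inequality; Temam, 1997, Chapter III). Equation (1) is globally well posed in $V$, and
$$\frac d{dt}\|u\|_1^2+\|u\|_2^2\le\|f+e\|^2.$$
Since $\|u\|_2\ge\|u\|_1$, admissible flows satisfy $\|u(t)\|_1\le2G$, and the ball $\|v\|_1\le3G$ is invariant under $\varphi_t$.

**Fact 11** (Sobolev estimates). For $0\le\alpha\le2$, we have $\|e^{-tA}z\|_{p+\alpha}\le Ct^{-\alpha/2}\|z\|_p$. In two dimensions, multiplication maps $H^{p_1}\times H^{p_2}$ boundedly into $H^{p_1+p_2-1}$ if $p_1,p_2<1$ and $p_1+p_2>0$. Write $B$ in divergence form and take $(p_1,p_2)=(\frac34,0)$, $(\frac34,\frac12)$ and $(\frac78,\frac78)$. This gives
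$$\|B(a,z)\|_{p-5/4}+\|B(z,a)\|_{p-5/4}\le C\|a\|_1\|z\|_p\qquad\text{for }p\in\{0,\tfrac12,1\}.$$

**Fact 12** (Least-squares update). Let $(\mu',S')$ be obtained from $(\mu,S)$ by one update of GEO, and put $d=y-\bar v_j(x)$. Then
$$S'^{-1}=S^{-1}+\rho^{-1}\ell\otimes\ell,\qquad\det S'=\frac{\det S}{1+\langle\ell,S\ell\rangle/\rho}.$$
Completing the square gives, for all $z$,
$$\|z-\mu'\|^2_{S'^{-1}}\le\|z-\mu\|^2_{S^{-1}}+(d-\langle\ell,z\rangle)^2/\rho.$$

**Fact 13** (Volumes). The number $\omega_m(M)$ is the supremum of the factors by which $M$ multiplies $m$-dimensional volumes. Hence $\omega_m(MM')\le\omega_m(M)\,\omega_m(M')$. For $S$ as in Appendix A.2, $2\log\omega_m(S^{1/2})\le\Phi(S)$.

**Fact 14** (Slabs). Let $P$ be an origin-symmetric convex body, and let $\ell$ be a linear functional with $|\ell|\le W$ on $P$. For $0<\sigma\le W$,
$$\operatorname{vol}(P\cap\{|\ell|\le\sigma\})\ge(\sigma/W)\operatorname{vol}P.$$
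Indeed, by Brunn's theorem, the volume of the section $P\cap\{\ell=t\}$ is even in $t$ and nonincreasing in $|t|$.

**Fact 15** (Meshalkin and Sinai, 1961; Yudovich, 1965). If $0<\kappa_1<1$, $\kappa_2=0$ and $a$ is sufficiently large, then $\mathcal L_\kappa$ has an eigenvalue with positive real part.
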